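\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[textheight=9in,textwidth=5.8in,top=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\ww}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\cc}{\mathbf c}
\newcommand{\Eb}{\bar E}
\newcommand{\tO}{\widetilde O}
\newcommand{\lap}{\lessapprox}

\title{\bf Greedy Data Orderings Are Nearly Optimal for Kernel Models: Herding Without Replacement}
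\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence bounds for sequential gradient methods depend on the data order through $\sigma_\star$, the largest norm of a prefix sum of the centered gradients. Mohtashami, Stich and Jaggi proposed to keep it small greedily, by always appending the unused example that gives the shortest prefix sum. The rule does well in experiments, but on worst-case inputs it gives $\sigma_\star^2=\Theta(N)$ for $N$ examples, as a random order does. We prove that it is nearly optimal for a class of infinite-dimensional models. If the data are sampled from a smooth density on a closed manifold of dimension $d\ge2$ and the gradients have a Laplace kernel, the greedy order has $\sigma_\star^2\le N^{1-1/d+o(1)}$, while every order has $\sigma_\star^2=\Omega(N^{1-1/d})$. The optimal exponent is attained for all elliptic kernels of smoothness at most one, and every elliptic kernel gives a polynomial gain over a random order. For kernel learning, one greedy order computed before training keeps the guarantee in every epoch. The main tool is a minimum principle that remains valid as the algorithm uses up its data.
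\end{abstract}

\section{Introduction}
Training a model on $N$ examples leads to the finite-sum problem
\begin{equation}
\min_{\ww}\Big[f(\ww):=\frac1N\sum_{i=1}^Nf_i(\ww)\Big].
\end{equation}
A sequential gradient method works in epochs, and in each epoch it takes one gradient step for every $f_i$. \textbf{Random Reshuffling (RR)} draws a fresh order for each epoch. \textbf{Incremental gradient descent (IG)} keeps a single order.

Mohtashami, Stich and Jaggi \cite{msj} measure an order $i_1,\dots,i_N$ at the parameter $\ww$ by
\begin{equation}\label{eq:sigma}
\sigma_\star^2=\max_{t\le N}\Big\|\sum_{j\le t}\big(\nabla f_{i_j}(\ww)-\nabla f(\ww)\big)\Big\|^2 .
\end{equation}
For smooth components, they bound the average squared gradient norm over $T$ epochs by $O(1/T+(\sigma_\star/NT)^{2/3})$. A random order has $\sigma_\star^2$ of order $N$. To improve on this, they introduce a \textbf{greedy order chooser}, which extends the order by the unused example that makes the next prefix sum shortest. They present it as a heuristic and report large gains over RR in some settings. Lu, Meng and De Sa \cite{lmd} independently proposed a greedy selection rule.

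Does the greedy rule really find good orders? On adversarial inputs it does not \cite{chelidze,grab}, and later theory turned to methods based on signed vector balancing. We know of no earlier theorem showing that the greedy permutation beats a random one when the dimension exceeds the number of examples.

There are two obstacles. First, the rule is a form of herding \cite{welling}, and the usual fast analysis of herding needs a condition that fails in infinite dimension \cite{bach}. Second, the rule works \emph{without replacement}. Its candidates are exactly the examples that it has so far rejected. They form a biased set that shrinks to nothing, and whole regions of the data space may run out early. A bound on \eqref{eq:sigma} has to survive this process to the end.

In this work we overcome both obstacles for gradients described by a kernel of finite smoothness $\beta$ on a $d$-dimensional data manifold. The Laplace kernel has $\beta=1$. Our contributions are the following.
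\begin{itemize}[leftmargin=12pt,nosep]
\item For $\beta\le1$, the greedy order has $\sigma_\star^2\le N^{1-\beta/d+o(1)}$. On i.i.d.\ data, this is within a factor $N^{o(1)}$ of the best of all $N!$ orders.
\item For every $\beta>0$, the greedy order improves on a random order by a power of $N$.
\item For kernel learning with a smooth loss, the order has to be computed only once. With the Laplace kernel, IG in this order has the rate $N^{-1-1/d+o(1)}T^{-2}$, up to logarithms, on strongly convex problems. The general rate of RR is $N^{-1}T^{-2}$.
\end{itemize}

\section{Related Works}
For RR, Mishchenko et al.\ \cite{mkr} prove the rates $N^{-1/3}T^{-2/3}$ in the non-convex case and $\tO(N^{-1}T^{-2})$ in the strongly convex case. The second is tight in general \cite{rgp}. Lu, Guo and De Sa \cite{grab} use an example of Chelidze et al.\ \cite{chelidze} to show that greedy ordering has no good worst-case guarantee. They replace it by GraB, whose rate depends on a vector balancing constant. Cha et al.\ \cite{cly} give lower bounds for arbitrary orders.

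The smallest possible $\sigma_\star$ for worst-case unit vectors is the Euclidean Steinitz constant. It grows as the square root of the ambient dimension \cite{openai}; see \cite{djj,adenali} for recent algorithms. Such bounds give no gain once the dimension reaches $N$. Randomized thinning methods \cite{dm} avoid the ambient dimension, and Carrell et al.\ \cite{carrell} use them to reorder gradients with guarantees that adapt to spectral decay. We do not claim that our exponent is beyond those methods. Our result is that the plain deterministic greedy rule attains it. Czerwi\'nski et al.\ \cite{czer} analyze a different greedy rule, which chooses signs, with a bound exponential in the dimension.

When every point of the space stays available, greedy selection is kernel herding \cite{welling,cws}. Bach et al.\ \cite{bach} show that the interior condition behind its known fast rate fails for continuous kernels of infinite rank. Bilyk et al.\ \cite{bmms} prove the Monte Carlo rate for the distance kernel on the sphere and give numerical evidence for the optimal one. Denkta\c{s} \cite{denktas} proves logarithmic growth of the energy for a Bernoulli kernel on the circle. In these works the set of candidates never changes.

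Our proof uses classical tools from analysis: Littlewood--Paley decompositions, weighted energy estimates of Caccioppoli type, and a local version of G\aa rding's inequality \cite{garding}.

\section{Order Quality of the Greedy Rule}
\subsection{Setup}
The examples $z_1,\dots,z_N$ lie on a compact smooth manifold $\cZ$ of dimension $d\ge2$ without boundary. It may have several components, such as one per class. Let $\mu$ be a probability measure on $\cZ$ with a smooth positive density, and fix a Riemannian metric with volume $\mu$. We write $|xy|$ for the geodesic distance truncated at $1$, and $B(x,r)$ for closed balls. Let $\mu_N=\frac1N\sum_i\delta_{z_i}$, and write $m(\psi)=\int\psi\,dm$ for a measure $m$.

We order vectors $\bg(z_1),\dots,\bg(z_N)$, where $\bg$ is a continuous map from $\cZ$ to a real Hilbert space. One should think of $\bg(z_i)$ as $\nabla f_i(\ww)$, up to a common shift. Let $k(y,z)=\langle\bg(y),\bg(z)\rangle$, and let $K$ be the operator on $L^2(\mu)$ with kernel $k$.

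\begin{assumption}[Elliptic kernel]\label{ass:kernel}
$K$ is an injective, classical, elliptic pseudodifferential operator of order $-(d+\beta)$ for some $\beta>0$.
\end{assumption}

We put $s=(d+\beta)/2$ and $\beta'=\min(\beta,1)$. The reproducing kernel Hilbert space of $k$ is then the $L^2$ Sobolev space $\cW^s$, with an equivalent norm.

\begin{remark}
If $\cZ$ is embedded in a Euclidean space of any dimension, the Laplace kernel $e^{-\|y-z\|}$ satisfies Assumption~\ref{ass:kernel} with $\beta=1$. The Mat\'ern kernel with parameter $\nu$ satisfies it with $\beta=2\nu$. The assumption is preserved when $\bg$ is multiplied by a smooth function without zeros. It therefore covers the gradients of kernel logistic regression at $\ww=0$, when the label is constant on each component of $\cZ$.
\end{remark}

\begin{assumption}[Well-spread data]\label{ass:data}
For all $y\in\cZ$, all $r\in[N^{-1/d},1]$ and all $\psi$ supported in $B(y,r)$ with $|\nabla^j\psi|\le r^{-j}$ for $0\le j\le d$,
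\[
|\mu_N(\psi)-\mu(\psi)|\le(\log N)^2\,(r^d/N)^{1/2}.
\]
\end{assumption}

This condition is deterministic and does not involve the kernel. Theorem~\ref{thm:lower} shows that i.i.d.\ samples satisfy it.

\subsection{The Greedy Order Chooser}
Algorithm~\ref{alg:greedy} is the rule of \cite{msj}, except that we also allow a small error in each minimization. Exact minimization with any tie-breaking is a special case.

\begin{algorithm}[h]
\caption{Greedy order chooser}\label{alg:greedy}
\begin{algorithmic}
\State $\vv_i\gets\bg(z_i)-\frac1N\sum_j\bg(z_j)$ for all $i$, and $\cc\gets\mathbf 0$
\For{$t=1,\dots,N$}
\State Choose an unused $i_t$ that minimizes $\|\cc+\vv_i\|^2$ over unused $i$, up to an error $N^{-\beta'/d}$
\State $\cc\gets\cc+\vv_{i_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

In this section $\sigma_\star^2=\max_t\|\sum_{j\le t}\vv_{i_j}\|^2$.

\begin{remark}
Some assumption is necessary, as in \cite{chelidze}. Let $8$ divide $N$, put $\delta=N^{-1/2}$, and take $N/4$ copies of each of $(\pm1,\delta)$ and $(\pm2,-\delta)$. The exact greedy rule uses only the vectors $(\pm1,\delta)$ in its first $N/4$ steps, so $\sigma_\star^2\ge N/16$. Cycling through the four types gives $\sigma_\star^2=O(1)$.
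\end{remark}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:kernel} hold and let $\varepsilon>0$. There is $N_0$, independent of the data, with the following property. If $N\ge N_0$ and Assumption~\ref{ass:data} holds, then every run of Algorithm~\ref{alg:greedy} satisfies
\begin{enumerate}[label=(\alph*),nosep]
\item $\sigma_\star^2\le N^{1-\beta/d+\varepsilon}$, if $\beta\le1$;
\item $\sigma_\star^2\le N^{1-c}$ with $c=c(d,\beta)>0$, for every $\beta>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:tools}--\ref{app:main}. The next result, proved in Appendix~\ref{app:lower} by standard arguments, shows that the exponent in (a) is the best possible.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:kernel} hold and let the $z_i$ be i.i.d.\ from $\mu$. There is $c>0$ such that, for large $N$, the following hold with probability at least $1-N^{-5}$:
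Assumption~\ref{ass:data} is satisfied;
every order has $\sigma_\star^2\ge cN^{1-\beta/d}$;
and a uniformly random order has $\mathbb E\,\sigma_\star^2\ge cN$.
\end{theorem}

\subsection{Discussion}
We outline the proof of Theorem~\ref{thm:main}(a). Let $U(z)=\langle\cc,\bg(z)\rangle$ be the potential generated by the current prefix. Up to a small correction, the algorithm picks the unused example $x$ at which $U$ is smallest.

\paragraph{A minimum principle without replacement}
If $x$ minimized $U$ over all of $\cZ$, then $U(x)$ would lie below every local average of $U$. The step would then correct the prefix at all length scales at once. Without replacement, $U$ can be much smaller than $U(x)$ in exhausted regions. However, the unused examples are scarce exactly where the prefix has an excess of points, and at fine scales $U$ tends to be high in those places. Averaging over the unused examples therefore tends to underestimate the true local average, which is the direction we need. Lemma~\ref{lem:min} makes this precise. The comparison holds at any scale at which the unused examples are roughly evenly spread, even if there are holes at much finer scales.

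\paragraph{Controlling exhausted regions}
The comparison can fail at the scale of a hole. We bound the contribution of holes of one size by using the minimum principle at a larger scale. The only substantial errors then come from larger holes, so we can use induction from coarse scales to fine ones (Lemma~\ref{lem:holes}).

\paragraph{Reaching the optimal exponent}
An imbalance of $Z$ points in a region of diameter $h$ has a natural lifetime of $Z/h^d$ steps. Short-lived imbalances contribute little at most times. Long-lived ones occupy a sparse set, which receives few new points. A localized energy inequality turns these two facts into an induction over lifetimes.

\section{One Order for All Epochs}
Recomputing the order in every epoch is costly, and \cite{msj} ask for cheaper alternatives. For kernel models, no recomputation is needed. Let $k$ satisfy Assumption~\ref{ass:kernel} with $\beta\le1$. On its reproducing kernel Hilbert space, consider
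\[
f_i(\ww)=\mathcal L\big(z_i,\ww(z_i)\big)+\tfrac\lambda2\|\ww\|^2,\qquad\lambda>0 .
\]
Here $\mathcal L(z,u)$ is smooth on $\cZ\times\R$, and $\partial_u\mathcal L$ and $\partial_u^2\mathcal L$ are bounded. The $f_i$ are then $L$-smooth for a constant $L$.

Run Algorithm~\ref{alg:greedy} once on $\bg(z)=a(z)k(z,\cdot)$, where $a$ is any fixed smooth function without zeros. This takes $O(N^2)$ kernel evaluations. One may take $a=1$ or, for logistic regression as above, use the gradients at $\ww=0$. Then run IG in this order from $\ww_0=0$ with step size $\eta/N$. Let $\ww_j$ be the iterate after $j$ epochs.

\begin{corollary}\label{cor:sgd}
Let $\varepsilon>0$, let $N$ be large and let Assumption~\ref{ass:data} hold. For a suitable $\eta$,
\[
\frac1T\sum_{j<T}\|\nabla f(\ww_j)\|^2=O\Big(\frac1T+\frac{1}{N^{(1+\beta/d-\varepsilon)/3}\,T^{2/3}}\Big).
\]
If $\mathcal L$ is convex in $u$ and $T\ge C\log N$, then for a suitable $\eta$,
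\[
f(\ww_T)-\min f=O\Big(\frac{\log^2(NT)}{N^{1+\beta/d-\varepsilon}\,T^2}\Big).
\]
The constants do not depend on $N$, $T$ or the data.
\end{corollary}

\begin{proof}
Let $m_t=\sum_{j\le t}\delta_{z_{i_j}}-t\mu_N$. Theorem~\ref{thm:main} gives $\|m_t\|^2_{\cW^{-s}}=O(N^{1-\beta/d+\varepsilon})$. Take $\eta\le1/(4L)$. Since $\partial_u\mathcal L$ is bounded, all iterates lie in a fixed ball. On this ball the residuals $p_\ww(z)=\partial_u\mathcal L(z,\ww(z))$ are bounded in $\cW^s$, by the composition estimate for $s>d/2$ \cite[Ch.~13]{taylor3}.

The prefix sum in \eqref{eq:sigma} equals $\int p_\ww(z)k(z,\cdot)\,dm_t(z)$. Its norm is comparable to $\|p_\ww m_t\|_{\cW^{-s}}$, which is $O(\|m_t\|_{\cW^{-s}})$ because $\cW^s$ is an algebra. So \eqref{eq:sigma} is at most $\sigma^2:=CN^{1-\beta/d+\varepsilon}$ at every iterate.

The rest follows \cite{mkr,msj}. Let $\rho$ be the largest distance from $\ww_j$ during the next epoch. Then $\rho\le\eta\|\nabla f(\ww_j)\|+\eta\sigma/N+\eta L\rho$. The epoch is a gradient step of size $\eta$ with gradient error at most $L\rho$, so
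\[
f(\ww_{j+1})\le f(\ww_j)-\tfrac\eta2\|\nabla f(\ww_j)\|^2+\tfrac\eta2L^2\rho^2
\le f(\ww_j)-\tfrac\eta4\|\nabla f(\ww_j)\|^2+4L^2\eta^3\sigma^2/N^2 .
\]
For the first claim, sum over $j$ with $\eta=\min\{1/(4L),(N^2/(T\sigma^2))^{1/3}\}$. For the second, use $\|\nabla f\|^2\ge2\lambda(f-\min f)$ and $\eta=4\log(NT)/(\lambda T)$.
\end{proof}

\begin{remark}
The second bound improves on the general rate of RR by the factor $N^{\beta/d-\varepsilon}$. RR is faster on special classes. On quadratics its worst-case rate is $1/(NT)^2+1/(NT^3)$ up to logarithms \cite{ss,rgp}, and our bound is below this only for $T\ll N^{\beta/d-\varepsilon}$. Also, Theorem~\ref{thm:lower} is a lower bound on $\sigma_\star$ and not on the optimization error.
\end{remark}

\section{Future Work}
We do not know whether the factor $N^\varepsilon$ can be removed, or what the true exponent of the greedy order is for smoother kernels. Our constants are not explicit, and the gain is small when the intrinsic dimension is large. By Theorem~\ref{thm:lower}, the latter is true of every order. Noisy labels, rough densities and manifolds with boundary are not covered.

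\section{Conclusion}
The greedy order chooser fails on adversarial inputs, but it attains the best possible exponent on sampled data with a Laplace-type kernel. The bias that it creates among the unused examples has a favorable sign, so the guarantee lasts through the whole permutation. For kernel learning, a single such order serves for all of training.

\appendix

\section{Notation and Analytic Tools}\label{app:tools}

\paragraph{Conventions}
Constants may depend on $\cZ$, its metric, $k$ and $\varepsilon$, and $N$ is large. We write $\lesssim$ for an inequality up to a constant. The symbols $\lap$ and $\tO$ also hide a fixed power of $\log N$. The letter $p$ denotes an exponent that may be taken as large as desired. Unmarked integrals are with respect to $\mu$.

\emph{Scales} are the numbers $1,\frac12,\frac14,\dots$, and sums over $r,h,\ell,R$ run over scales. Let $r_0$ be the smallest scale with $Nr_0^d\ge1$. Assume $\varepsilon\le1$, and fix a power of four $\Lambda\asymp N^{\varepsilon/(d+25)}$. Put
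\[
b_r(x,y)=1+|xy|/r,\qquad \kappa=d+\beta/2,\qquad p_0=d+3+q,
\]
where $q\ge\kappa+3$ is a fixed even integer. An \emph{$R$-bump at $x$} is a function $\psi$ supported in $B(x,CR)$ with $|\nabla^j\psi|\lesssim R^{-j}$ for $j\le q$.

Let $P_1$ be the projection $\psi\mapsto\mu(\psi)$ onto constants. Replacing $K$ by $(1-P_1)K(1-P_1)+P_1$ preserves Assumption~\ref{ass:kernel} and all inner products $\langle\vv_i,\vv_j\rangle$. We may therefore assume that $K1=1$.

\paragraph{Localized operators}
Let $\Psi^\sigma$ be the class of pseudodifferential operators of order $\sigma$ and type $(1,0)$, and let $\Delta\ge0$ be the Laplacian. Besides the usual calculus, we use two facts. The operators $K^{\pm1/2}$ lie in $\Psi^{\mp s}$ \cite{seeley}. The map $\varphi\mapsto\varphi(\sqrt\Delta)$ sends bounded sets of symbols of order $\sigma$ on $\R$ to bounded subsets of $\Psi^\sigma$ \cite[Ch.~XII]{taylor}.

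By the first fact and interpolation, a sum $\psi$ of $J$ many $h$-bumps with bounded overlap satisfies
\begin{equation}\label{eq:bumps}
\|K^{-1/2}\psi\|_{L^2}^2\lesssim Jh^{d-2s}=Jh^{-\beta}.
\end{equation}

Call a family $T_r$ \emph{localized} if $r^{-\sigma}T_r$ is bounded in $\Psi^\sigma$ for every real $\sigma$. Call it \emph{low-pass} if this holds for $\sigma\le0$, and $r^{-\sigma}(1-T_r)$ is bounded in $\Psi^\sigma$ for $\sigma\ge0$. Families may depend on further parameters, with uniform bounds. They have the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=30pt]
\item Adjoints and products of localized families are localized. If $O\in\Psi^\sigma$ is fixed and $T_r$ is localized, then so are $r^\sigma OT_r$, $r^\sigma T_rO$ and $r^{\sigma-1}[O,T_r]$. If $T_r$ is low-pass, then $r^{\sigma-1}[O,T_r]$ is localized and $K^{1/2}T_rK^{-1/2}$ is low-pass.
\item Localized and low-pass families have kernels with
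$|\nabla_y^i\nabla_z^jT_r(y,z)|\lesssim r^{-d-i-j}b_r(y,z)^{-p}$.
\item If $T_r$ is localized, then
$|T_r\psi(y)|\lesssim r^q\sup_zb_r(y,z)^{-p}\max_{j\le q}|\nabla^j\psi(z)|$.
\item If $T,T'$ are localized and $h\le r$, then the kernels of $T_rT'_h$ and $T'_hT_r$ are $O\big((h/r)^pr^{-d}b_r^{-p}\big)$.
\end{enumerate}
Here (F1) is the calculus. For (F2), integrate by parts in a chart: every frequency derivative of the symbol decays rapidly away from frequencies of size $1/r$. For (F3) and (F4), write the finer operator as $r^q$, or $h^p$, times a localized operator composed with a power of $1+\Delta$.

Fix a Littlewood--Paley decomposition $1=\sum_rQ_r^2$. For $r<1$, $Q_r=\varphi(r^2\Delta)$ with a fixed real $\varphi\in C_c^\infty(0,\infty)$, and $Q_1$ is a smooth compactly supported function of $\Delta$. The families
\[
Q_r,\qquad T_r^-=r^sQ_rK^{-1/2},\qquad T_r^+=r^{-s}K^{1/2}Q_r
\]
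are localized, and they annihilate constants when $r<1$. The family $\Pi_R=\sum_{r\ge R}Q_r^2$ is low-pass.

\paragraph{Cells}
For each scale $h$, partition $\cZ$ into the Voronoi cells of a maximal $h$-separated set. A \emph{cell} $A$ has a scale $h_A$, a center $y_A$ and measure $\asymp h_A^d$. For a finite signed measure $m$, put
\[
F=K^{1/2}m\in L^2,\qquad G_r=Q_rF,\qquad e(A)=\int_AG_{h_A}^2 .
\]
The \emph{energy} $\|F\|^2$ is the sum of $e(A)$ over all cells of all scales. For real $\ell>0$, define
\[
M(x,\ell)=\sup_A\frac{\sqrt{e(A)}}{\max(h_A,\ \ell+|xy_A|)^\kappa}.
\]
This quantity is nonincreasing in $\ell$. By the next lemma, it bounds the density of $m$ near $x$ at scales above $\ell$.

\begin{lemma}\label{lem:M}
Let $\ell\ge r_0$ and $M=M(x,\ell)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $T_r$ is localized, then $|T_rF(y)|\lesssim Mr^{-d/2}(r+\ell+|xy|)^\kappa$.
\item If $\psi$ is an $R$-bump at $x$ with $R\ge\ell$, then $|m(\psi)|\lap MR^d$.
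\end{enumerate}
\end{lemma}
\begin{proof}
The mean of $|G_h|$ on a cell $A$ of scale $h$ is $O(Mh^{-d/2}(h+\ell+|xy_A|)^\kappa)$. Insert this in $T_rF=\sum_hT_rQ_hG_h$ and use (F4) to get (i).

For (ii), write $m=\sum_rm^r$ with $m^r=r^{-s}(T_r^-)^*G_r$. Note that $s+d/2=\kappa$. For $r\ge R$, part (i) gives
\begin{equation}\label{eq:coarse}
|\nabla^jm^r|\lesssim Mr^{-j}\quad\text{on }B(x,CR),
\end{equation}
and there are $O(\log N)$ such scales. For $r<R$, (F3) and (i) give
$|m^r(\psi)|=r^{-s}|\langle T_r^-\psi,G_r\rangle|\lesssim(r/R)^{q-\kappa}MR^d$.
\end{proof}

\paragraph{Sampling error}
Let $\xi=\mu_N-\mu$, and let $T_r$ be localized. Assumption~\ref{ass:data} gives $\mu_N(B(y,r))\lap r^d$ for $r\ge r_0$. With (F2) and a partition of unity, it also gives $|T_r\xi|^2\lap1/(Nr^d)$ for $r\ge r_0$.

Now let $r<r_0$, and let $m$ be a measure with $|m|\le\mu_N+\mu$. By (F2), $|T_rm|\lap(r_0/r)^d$, and the mean of $|T_rm|$ on any ball of radius $r_0$ is $\tO(1)$. So the mean of $|T_rm|^2$ on that ball is $\tO(1/(Nr^d))$. Consequently, for all $r$,
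\begin{equation}\label{eq:xi}
|T_rK^{1/2}\xi|^2\lap r^\beta/N\quad\text{on average over every ball of radius }r_0,
\end{equation}
and this holds pointwise when $r\ge r_0$. In particular, the function $M$ of the measure $\xi$ satisfies
\begin{equation}\label{eq:Mxi}
M_\xi(x,\ell)\lap(N\ell^d)^{-1/2}\qquad(\ell\ge r_0).
\end{equation}
The same estimate gives
\begin{equation}\label{eq:fine}
\sum_{r<r_0}\|Q_rK^{1/2}m\|^2\lap N^{1-\beta/d}\qquad\text{whenever }|m|\le N\mu_N .
\end{equation}

\section{The Minimum Principle and Proof of Theorem~\ref{thm:main}(b)}\label{app:min}
Let $x_j=z_{i_j}$ be the points chosen by Algorithm~\ref{alg:greedy}. After $t$ steps there are $n_t=N-t$ unused examples. Let $\pi_t$ be their counting measure, and put
\[
m_t=\sum_{j\le t}\delta_{x_j}-t\mu_N=n_t\mu_N-\pi_t,\qquad U_t=Km_t .
\]
We write $F_t,e_t,M_t$ for the quantities attached to $m_t$. The squared norm of the prefix sum is $E_t=\|F_t\|^2$. The unused vectors sum to $-\cc$, so one of them has a nonpositive inner product with $\cc$. Hence
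\begin{equation}\label{eq:trivial}
E_{t+1}\le E_t+C,\qquad E_t\lesssim N .
\end{equation}

When discussing one step we drop the index $t$, and write
\[
x=x_{t+1},\qquad u=U-U(x).
\]
The algorithm approximately minimizes $2U(z)+k(z,z)-2K\mu_N(z)$. Applying (F2) to $K=\sum_rQ_r^2K$ gives
\[
|k(z,y)-k(x,y)|\lesssim\sum_rr^\beta\min(1,|xz|/r)\lap|xz|^{\beta'}+r_0^{\beta'}.
\]
It follows that
\begin{equation}\label{eq:greedy}
u(z)\ge-\tO\big(|xz|^{\beta'}+r_0^{\beta'}\big)\qquad\text{for every unused }z .
\end{equation}

\paragraph{Oscillation}
We measure the oscillation of $U$ near $x$ at scale $\ell$ in a weak norm:
\[
\omega_\ell=\sup_{\psi\in\cF_\ell}\int\psi u,\qquad
\cF_\ell=\big\{\psi:\ |\nabla^j\psi(z)|\le\ell^3(\ell+|xz|)^{-d-3-j}\ \text{ for }j\le q\big\}.
\]
Comparing the test classes gives
\begin{equation}\label{eq:mono}
(\ell/r)^3\,\omega_r\le\omega_\ell\le(r/\ell)^{d+q}\,\omega_r\qquad(\ell\le r).
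\end{equation}
If $T_r$ is localized or low-pass, (F2) gives
\begin{equation}\label{eq:Tu}
|\nabla^jT_ru(y)|\lesssim r^{-j}\,b_r(x,y)^{p_0}\,\omega_r .
\end{equation}
For localized $T_r$, the same bound holds with $U$ in place of $u$. Indeed, $\mu(U)=m(1)=0$, so $|U(x)|=|\mu(u)|\lesssim\omega_1\le r^{-3}\omega_r$, while $T_r1$ and its derivatives are $O(r^p)$.

\paragraph{Local averages}
Let $\mathsf p_r=e^{-r^2\Delta}$ for $r<1$, and $\mathsf p_1=P_1$. Define
\[
P_\ell=\sum_{r\ge\ell}(\ell/r)^3\,\mathsf p_r\Big/\sum_{r\ge\ell}(\ell/r)^3 .
\]
By the standard heat kernel bounds, $\mathsf p_r$ has a nonnegative kernel that satisfies the estimate in (F2) and is $\gtrsim r^{-d}$ at distances up to $r$. Therefore
\begin{equation}\label{eq:P}
P_\ell(x,\cdot)\in C\cF_\ell,\qquad P_\ell(x,z)\gtrsim\ell^3(\ell+|xz|)^{-d-3}.
\end{equation}
The operator $P_\ell$ commutes with $\Delta$, fixes constants, and satisfies $0\le P_\ell\le1$. For $r<1$, on the spectral support of $Q_r$, the multiplier of $1-P_\ell$ is $\asymp\min(1,\ell/r)^2$. Its rescaled derivatives obey the same upper bound. So
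\[
X_{\ell,r}=Q_r(1-P_\ell)^{1/2}
\]
is $\min(1,\ell/r)$ times a localized family. This is also true for $r=1$, since $Q_1$ has finite rank.

\medskip
The next lemma is a local G\aa rding inequality. It matters that its last term is linear in $\omega_R$.

\begin{lemma}\label{lem:garding}
Let $R\ge\ell\ge r_0$ be scales and let $\psi$ be an $R$-bump at $x$. Let $m'$ be a finite signed measure, with pieces $G'_r$ and with $M'=M_{m'}(x,\ell)$. Then
\[
\Big|m'(\psi u)-\sum_{r<R}\int\psi\,G_rG'_r\Big|
\lesssim\sum_{r<R}\frac rR\int b_R(x,\cdot)^{-p}\big(G_r^2+G_r'^2\big)+R^dM'\omega_R\log N .
\]
\end{lemma}
\begin{proof}
Since $\psi u\in\cW^s$, we have $m'(\psi u)=\sum_rr^{-s}\langle T_r^-(\psi u),G'_r\rangle$. For $r\ge R$, \eqref{eq:coarse} shows that $\psi\,m'^r\in CR^dM'\cF_R$. These scales contribute $O(R^dM'\omega_R\log N)$.

For $r<R$ we have $r^{-s}T_r^-u=G_r$, and hence
\[
r^{-s}T_r^-(\psi u)(y)=\psi(y)G_r(y)+r^{-s}T_r^-\big((\psi-\psi(y))u\big)(y).
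\]
The first term gives the main sum. In the second, we split
\[
u=v+\sum_{h<R}h^sT_h^+G_h,\qquad v=K^{1/2}\Pi_RK^{-1/2}u .
\]

\emph{The coarse part.} By \eqref{eq:Tu} and (F3),
\[
|T_r^-((\psi-\psi(y))v)(y)|\lesssim(r/R)^q\,b_R(x,y)^{-p}\,\omega_R .
\]
By Lemma~\ref{lem:M}(i), $r^{-s}|G'_r(y)|\lesssim M'(R/r)^\kappa b_R(x,y)^\kappa$. Multiplying, integrating and summing over $r<R$ gives $O(R^dM'\omega_R)$.

\emph{The fine part.} Let $\bar r=\max(r,h)$ and $\underline r=\min(r,h)$. The function $\psi(z)-\psi(y)$ vanishes unless $y$ or $z$ lies in $B(x,CR)$. So for $0\le j\le q$,
\[
|\nabla_z^j(\psi(z)-\psi(y))|\lesssim(\bar r/R)\,\bar r^{-j}\,b_R(x,y)^{-p}\,b_{\bar r}(y,z)^{p+1}.
\]
Multiply this function by the kernel of the coarser of $T_r^-$ and $T_h^+$, and apply (F3) to the finer one or its adjoint. This gives
\[
\Big|\int T_r^-(y,z)\,(\psi(z)-\psi(y))\,T_h^+(z,y')\,d\mu(z)\Big|
\lesssim\frac{\bar r}R\Big(\frac{\underline r}{\bar r}\Big)^q\frac{b_R(x,y)^{-p}}{\bar r^{\,d}\,b_{\bar r}(y,y')^{p+d+1}} .
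\]
We have to integrate this kernel against $(h/r)^s|G'_r(y)||G_h(y')|$. Use $2|G'_rG_h|\le G_r'^2+G_h^2$ and
\[
(h/r)^s\,(\bar r/R)\,(\underline r/\bar r)^q\le(\underline r/R)\,(\underline r/\bar r).
\]
Summing over $r$ and $h$ gives the first error term.
\end{proof}

\begin{lemma}[Minimum principle without replacement]\label{lem:min}
Let $\ell$ be a scale with $N\ell^d\ge\Lambda$ and $M_t(x,\ell)\le n_t/\log^3N$. Then
\[
P_\ell u(x)\ge c\,\omega_\ell-\tO(\ell^{\beta'}).
\]
\end{lemma}
\begin{proof}
Write $n=n_t$ and $M=M_t(x,\ell)$. Choose $\psi_0\in\cF_\ell$ with $\int\psi_0u\ge\omega_\ell/2$. For a small constant $c_0$, the function $\psi=P_\ell(x,\cdot)-c_0\psi_0$ still satisfies both bounds in \eqref{eq:P}. It suffices to prove
\begin{equation}\label{eq:goal}
\int\psi u\ge-\tO(\ell^{\beta'})-O(\omega_\ell/\log N).
\end{equation}
We have $n\mu=\pi+m'$ with $m'=m-n\xi$, and we treat the two parts separately.

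Lemma~\ref{lem:M}(ii) gives $\pi(B(x,R))\lap nR^d$ for $R\ge\ell$. Since $\psi\ge0$, inequality \eqref{eq:greedy} yields $\pi(\psi u)\ge-\tO(n\ell^{\beta'})$.

For $m'$, we have $G'_r=G_r-n\Xi_r$ with $\Xi_r=Q_rK^{1/2}\xi$. By \eqref{eq:Mxi}, $M'\le2n/\log^3N$. Use a partition of unity to write $\psi=\sum_{R\ge\ell}\psi_R$. Here $\psi_R\ge0$ is supported where $\ell+|xy|\asymp R$, and it equals $\ell^3R^{-d-3}$ times an $R$-bump. Apply Lemma~\ref{lem:garding} to each piece, together with
\[
G_rG'_r\ge\tfrac12G_r^2-\tfrac12n^2\Xi_r^2,\qquad G_r'^2\le2G_r^2+2n^2\Xi_r^2 .
\]
By \eqref{eq:xi}, the terms containing $\Xi_r$ total $\lap(n^2/N)\sum_{R\ge\ell}(\ell/R)^3R^\beta\lap n\ell^{\beta'}$. By \eqref{eq:mono}, the terms containing $\omega_R$ total $O(M'\omega_\ell\log^2N)$. The remaining terms are at least
\[
\sum_r\int\Big(\frac12\sum_{R>r}\psi_R(y)-\frac{C\ell^3r}{(r+\ell+|xy|)^{d+4}}\Big)G_r(y)^2\,d\mu(y).
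\]

Let $c_*$ be a small constant. Where $r\le c_*(\ell+|xy|)$, the inner sum equals $\psi(y)$, and the bracket is nonnegative by \eqref{eq:P}. Elsewhere $r>c_*\ell$ and $|xy|<r/c_*$. There, Lemma~\ref{lem:M}(i) gives $|G_r|\lesssim r^sM$, and \eqref{eq:Tu} gives $|G_r|\lesssim r^{-s}\omega_r$. So each of these $O(\log N)$ scales loses at most $C(\ell/r)^3M\omega_r\lesssim M\omega_\ell$. Dividing by $n$ proves \eqref{eq:goal}.
\end{proof}

If $n_t\ge\Lambda\sqrt N$, the lemma applies at $\ell=1$, because $M_t(x,1)\le\sqrt{E_t}$. We have $E_{t+1}-E_t=-2\mu(u)-2\xi(U)+O(1)$, and $|\xi(U)|\lap1$ by \eqref{eq:xi} and \eqref{eq:trivial}. So for such $t$,
\begin{equation}\label{eq:top}
E_{t+1}\le E_t-c\,\omega_1(t)+\tO(1),\qquad\text{and hence}\qquad
\sum_{t_0\le t<t_1}\omega_1(t)\lap E_{t_0}+t_1-t_0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:trivial}, it suffices to consider times with $n_t\ge N^{3/4}$. Take a scale $H\asymp N^{-c'}$ with a small $c'=c'(d,\beta)$. Since $M_t(x,H)\lesssim\sqrt NH^{-\kappa}$, Lemma~\ref{lem:min} applies at every $\ell\ge H$. Define the quadratic form
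\[
\Phi(m)=\sum_{\ell\ge H}(H/\ell)^{3/2}\big\langle K^{1/2}m,(1-P_\ell)K^{1/2}m\big\rangle,
\]
and write $\Phi(\cdot,\cdot)$ for its bilinear form. It vanishes on $\mu$, so
\begin{equation}\label{eq:step}
\Phi(m_{t+1})-\Phi(m_t)\le2\Phi(m_t,\delta_x)+2\sqrt{\Phi(m_t)\Phi(\xi)}+2\Phi(\delta_x)+2\Phi(\xi).
\end{equation}
By (F2) and \eqref{eq:xi}, $\Phi(\delta_x)\lap H^{\beta'}$ and $\Phi(\xi)\lap H^{\beta'}/N$. Also $\Phi(m_t)\lesssim N$. So the last three terms are $\tO(H^{\beta'/2})$.

For the first term, write $P_\ell=\Pi_\ell-\sum_{r\ge\ell}X_{\ell,r}^2+\sum_{r<\ell}Q_r^2P_\ell$. In the last sum, $Q_r^2P_\ell$ is $(r/\ell)^p$ times a localized family. Commute each term with $K^{1/2}$, using (F1), \eqref{eq:Tu} and \eqref{eq:mono}. This gives
\[
\big(K^{1/2}(1-P_\ell)K^{-1/2}U\big)(x)\le-P_\ell u(x)+C\sum_{r\ge\ell}r(\ell/r)^2\omega_r .
\]
After summing over $\ell$, the error has coefficient $O(r(H/r)^{3/2})$ on $\omega_r$. Lemma~\ref{lem:min} absorbs it when $r$ is below a constant. For the other scales $\omega_r\lesssim\omega_1$. Thus $\Phi(m_t,\delta_x)\lap H^{\beta'}+H^{3/2}\omega_1$. Summing \eqref{eq:step} and using \eqref{eq:top} gives $\Phi(m_t)\lap NH^{\beta'/2}$.

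By \eqref{eq:Tu} and \eqref{eq:mono},
\[
E_t\lesssim\Phi(m_t)+\sum_{r\ge H}\|G_r\|^2\lap NH^{\beta'/2}+H^{-C'}\omega_1(t)^2,\qquad C'=C'(d,\beta).
\]
By \eqref{eq:top}, $E_t$ can increase only when $\omega_1(t)\lap1$, and then by at most a constant. So $E_t\lap NH^{\beta'/2}+H^{-C'}$ at all these times. This is at most $N^{1-c}$ if $c'$ is small enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:main}
Now $\beta\le1$. Put
\[
V=N^{1-\beta/d},\qquad\gamma=\frac{\beta}{d+\beta},\qquad\iota=\frac1{2d+2},\qquad a=2-2\iota .
\]
Since $d\ge2$ and $\beta\le1$,
\begin{equation}\label{eq:exponents}
V\ge\sqrt N,\qquad\gamma\le\tfrac13,\qquad\beta+d\gamma\le a<2,\qquad N^{1-2\gamma}=V^{1-\gamma}.
\end{equation}

By \eqref{eq:trivial}, the last $O(\Lambda^{d+4}V)$ steps add $O(\Lambda^{d+4}V)$ to the energy. Divide the earlier times into $O(1)$ \emph{phases}. A phase is an interval on which $n\le n_t\le\Lambda n$ for some $n\ge\Lambda^{d+4}V$, and consecutive phases share an endpoint. Fix a phase, let $E_{\rm in}$ be its initial energy, and set
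\[
\Eb=\max\Big(\Lambda^{20}V,\ \max_{t\text{ in the phase}}E_t\Big),\qquad\cR=E_{\rm in}+\Lambda^{-\iota}\Eb .
\]
We will prove that
\begin{equation}\label{eq:phase}
E_t\lap\cR\qquad\text{throughout the phase.}
\end{equation}
Since $\Lambda^\iota$ exceeds every fixed power of $\log N$, this gives $\Eb\lap E_{\rm in}+\Lambda^{20}V$. Chaining the $O(1)$ phases gives $\sigma_\star^2\lap(\Lambda^{20}+\Lambda^{d+4})V$, which proves the theorem. All times below lie in the fixed phase.

\subsection{Scales at Which the Minimum Principle May Fail}
\begin{lemma}\label{lem:sandwich}
Let $\ell\ge r_0$, $y\in\cZ$ and $\tau\le\tau'$. Put $M^*=\tau'-\tau+M_\tau(y,\ell)+M_{\tau'}(y,\ell)$. For $R\ge\ell$, the number of points chosen in $B(y,R)$ between times $\tau$ and $\tau'$ is $\tO(M^*R^d)$. Moreover, $M_t(y,\ell)\lap M^*$ for all $t\in[\tau,\tau']$.
\end{lemma}
\begin{proof}
The counting measure of these points is $(\tau'-\tau)\mu_N+m_{\tau'}-m_\tau$. Test it against a nonnegative $R$-bump and use Lemma~\ref{lem:M}(ii). This proves the first claim, and also $|m_t-m_\tau|(B(y,R))\lap M^*R^d$.

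For a cell $A$, let $R_A=\max(h_A,\ell+|yy_A|)$. By (F2),
\[
\sqrt{e_t(A)}-\sqrt{e_\tau(A)}\lesssim h_A^{\beta/2}\int b_{h_A}(y_A,\cdot)^{-p}\,d|m_t-m_\tau|\lap M^*R_A^\kappa .\qedhere
\]
\end{proof}

Let $c_1=(\log N)^{-C_1}$ with a large constant $C_1$. Divide the phase into $\tO(1)$ \emph{windows} $[\tau,\tau']$ with $\tau'-\tau\le c_1n_\tau$. Let $\varrho_{\min}$ be the smallest scale with $n\varrho_{\min}^d\ge\Lambda^4$.

Define the \emph{radius} of a cell at time $t$ by
\[
\varrho_t(A)=\big(\sqrt{e_t(A)}/(c_1n_t)\big)^{1/\kappa}.
\]
Call the cell \emph{heavy} at time $t$ if $\varrho_t(A)>\max(h_A,\varrho_{\min})$. Heavy cells mark the places where the unused examples may be unevenly spread. By \eqref{eq:trivial} and $n\ge\Lambda^{d+4}\sqrt N$, all radii, as well as $\varrho_{\min}$, are at most $1/\Lambda$. Put
\[
\cY(h)=\max_t\ \sum\{e_t(A):\ A\text{ heavy at time }t,\ \varrho_t(A)>h\}.
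\]

For a step $t\in[\tau,\tau')$ in a window, define $\varrho_t$ to be the largest of $\varrho_{\min}$ and the numbers
\[
\varrho_{t'}(A)-|x_{t+1}y_A|,\qquad t'\in\{\tau,\tau'\},\quad A\text{ heavy at time }t'.
\]
By construction, $M_{t'}(x_{t+1},\varrho_t)\le c_1n_{t'}$ at both endpoints $t'$. If $C_1$ is large, Lemma~\ref{lem:sandwich} gives $M_t(x_{t+1},\varrho_t)\le n_t/\log^3N$. So \emph{Lemma~\ref{lem:min} applies at every scale $\ell\ge\varrho_t$}.

Below $\varrho_t$ we use Lemma~\ref{lem:M}(i) instead. For localized $T_r$, it gives
\begin{equation}\label{eq:crude}
|T_rU(y)|\lesssim n_t\,r^{\beta/2}(r+\varrho_t+|xy|)^\kappa .
\end{equation}
Put $\zeta_t=n_t\varrho_t^{d+\beta}$. Let $\alpha_r(t)=\omega_r(t)$ for $r\ge\varrho_t$, and $\alpha_r(t)=\zeta_t$ for $r<\varrho_t$. Then \eqref{eq:Tu} and \eqref{eq:crude} give, at every scale,
\begin{equation}\label{eq:alpha}
|T_rU(y)|\lesssim b_r(x,y)^{p_0}\,\alpha_r .
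\end{equation}

\begin{lemma}\label{lem:charge}
For every scale $H$,
\[
\sum_t\min(1,\varrho_t/H)^{2\iota}\,\zeta_t\lap\Lambda^{-\iota}\Eb+\cY(H/\sqrt\Lambda).
\]
\end{lemma}
\begin{proof}
Steps with $\varrho_t=\varrho_{\min}$ contribute at most $(\Lambda n)^2\varrho_{\min}^{d+\beta}\lesssim\Lambda^8V$. Charge each other step to a pair $(t',A)$ that attains $\varrho_t$.

Fix a window and such a pair, and let $\varrho=\varrho_{t'}(A)$. Every step charged to it has $\varrho_t\le\varrho$ and $|x_{t+1}y_A|\le\varrho$. So all these points lie within $2\varrho$ of any one of them. Applying Lemma~\ref{lem:sandwich} around that point shows that there are $\tO(n_{t'}\varrho^d)$ of them. Their values $\zeta_t$ therefore sum to $\lap n_{t'}^2\varrho^{2d+\beta}\lap e_{t'}(A)$.

If $\varrho\le H/\sqrt\Lambda$, the extra factor in the sum is at most $\Lambda^{-\iota}$. Now sum over the cells and the $\tO(1)$ windows.
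\end{proof}

\subsection{A Localized Energy Inequality}
We write $|xS|$ for the distance from $x$ to a set $S$.

\begin{lemma}\label{lem:key}
Let $h\ge r_0$ be a scale, $\theta>0$ and $t_0\le t_1$. Let $S\subset\cZ$ be finite and nonempty. Suppose that
\[
\theta h^d\ge\Lambda^4,\qquad t_1-t_0\le\Lambda^4\theta,\qquad|S|\le\frac{\Lambda\Eb}{\theta^2h^{2d+\beta}} .
\]
Then
\begin{align}
\sum_{A:\ h_A\le h,\ y_A\in S}e_{t_1}(A)&\lap E_{t_0}+\Lambda^{-\iota}\Eb+\cY(\sqrt\Lambda\,h),\label{eq:key1}\\
\sum_{t_0\le t<t_1}\big(1+|x_{t+1}S|/h\big)^{-2}\alpha_h(t)&\lap\Eb .\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $W=t_1-t_0\le N$, and let $H\in[h,\Lambda h]$ be a scale. Set
\[
\cJ=WH^{\beta+d\gamma}|S|^\gamma+\big(\Eb|S|H^\beta\big)^{1/2}.
\]
Insert the bound on $|S|$. In the first term the powers of $h$ cancel, because $\beta+d\gamma=(2d+\beta)\gamma$. By \eqref{eq:exponents}, that term is at most
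\[
\Lambda^{2+\gamma}W\theta^{-2\gamma}\Eb^\gamma\le\Lambda^5W^{1-2\gamma}\Eb^\gamma\le\Lambda^5V^{1-\gamma}\Eb^\gamma .
\]
The second term is at most $\Lambda\Eb/(\theta h^d)$. Since $V\le\Lambda^{-20}\Eb$, we get
\begin{equation}\label{eq:J}
\cJ\lesssim\Lambda^{-2}\Eb .
\end{equation}

\emph{Step 1: weights.} Let $D$ be a large constant, to be chosen in Step 2. Define
\[
\nu_\ell(y)=\frac{H^a\ell^{2-a}}{(\ell+H+|yS|/D)^2},\qquad
\Phi(m)=\sum_\ell\ \sum_{r<1,\ r\le\sqrt D\ell}\ \int\nu_\ell\,\big(X_{\ell,r}K^{1/2}m\big)^2 .
\]
Directly from the formula for $\nu_\ell$,
\begin{gather}
\nu_\ell\le\min\big((\ell/H)^{2\iota},(H/\ell)^a\big),\qquad
\frac{\nu_\ell}{\nu_r}\le\begin{cases}(\ell/r)^{2\iota},&\ell\ge r,\\(r/\ell)^a,&\ell\le r,\end{cases}\label{eq:nu1}\\
|\nu_\ell(y)-\nu_\ell(x)|\le\nu_\ell(x)\,\frac{|xy|}{D\ell}\Big(2+\frac{|xy|}{D\ell}\Big).\label{eq:nu2}
\end{gather}
In particular, $0\le\Phi(m_t)\lesssim E_t$. Also $\Phi(\mu)=0$, so \eqref{eq:step} holds for this $\Phi$.

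\emph{Step 2: the linear term.} We have
\[
\Phi(m_t,\delta_x)=\sum_{\ell,r}\big(K^{1/2}X_{\ell,r}\,\nu_\ell\,X_{\ell,r}K^{-1/2}U\big)(x),
\]
with the same range of $r$. In each term, first replace $\nu_\ell$ by $\nu_\ell(x)$, using \eqref{eq:nu2} and (F2). Then remove the conjugation by $K^{1/2}$, using (F1). By \eqref{eq:alpha}, the term equals
\[
\nu_\ell(x)\Big[X_{\ell,r}^2U(x)+O\Big(\Big(\frac r{D\ell}+r\Big)\min(1,\ell/r)^2\,\alpha_r\Big)\Big].
\]
The sum of $X_{\ell,r}^2U(x)$ over \emph{all} $r$ is $-P_\ell u(x)$. Each omitted scale, meaning $r>\sqrt D\ell$ or $r=1$, contributes $O((\ell/r)^2\alpha_r)$ to that sum. These constants do not depend on $D$.

We use this expansion for $\ell\ge\varrho_t$, where Lemma~\ref{lem:min} gives $-P_\ell u(x)\le-c\alpha_\ell+\tO(\ell^\beta)$. Sum the errors over $\ell$, using \eqref{eq:nu1} and $2\iota\le1/2$. The total coefficient of $\alpha_r$ in them is at most
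\[
C\nu_r(x)\big(D^{-\iota}+r^{1/2}\big).
\]
Choose $D$ large and a constant $r_*$ small, so that this is at most $c\nu_r(x)/2$ for $r\le r_*$. The scales $r>r_*$ contribute $O(H^a\omega_1)$ by \eqref{eq:mono}. From now on, constants may depend on $D$.

For $\ell<\varrho_t$, only scales $r\le\sqrt D\varrho_t$ occur. By \eqref{eq:crude}, the $(\ell,r)$ term is then $O(\nu_\ell(x)(r/\varrho_t)^{\beta/2}\zeta_t)$. Also $\sum_{\ell<\varrho_t}\nu_\ell\lesssim\min(1,\varrho_t/H)^{2\iota}$. Altogether,
\begin{equation}\label{eq:linear}
\Phi(m_t,\delta_x)+\frac c2\sum_\ell\nu_\ell(x)\alpha_\ell
\le\tO\Big(j(x)+H^a\omega_1+\min(1,\varrho_t/H)^{2\iota}\zeta_t\Big),
\end{equation}
where $j=\sum_\ell\nu_\ell\,\ell^\beta$.

\emph{Step 3: the remaining terms.} By (F2) and \eqref{eq:nu2}, $\Phi(\delta_x)\lesssim j(x)$. Each $\nu_\ell$ varies by a bounded factor on balls of radius $r_0\le H$, so \eqref{eq:xi} gives $\Phi(\xi)\lap\mu(j)/N$. Summing the geometric series in $j$,
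\[
j(y)\lesssim H^a(H+|yS|)^{\beta-a}\lesssim\sum_{r\ge H}(H/r)^ar^\beta\,\mathbf 1[\,|yS|\le r\,].
\]
The indicator is bounded by a sum $\psi$ of at most $|S|$ nonnegative $r$-bumps with bounded overlap. Both $\mu(\psi)$ and $\mu_N(\psi)$ are $\lap\min(1,|S|r^d)\le(|S|r^d)^\gamma$. By \eqref{eq:bumps},
\[
\sum_{t_0\le t<t_1}\psi(x_{t+1})=W\mu_N(\psi)+(m_{t_1}-m_{t_0})(\psi)\lap W(|S|r^d)^\gamma+\big(\Eb|S|r^{-\beta}\big)^{1/2}.
\]
Since $a\ge\beta+d\gamma$, summing over $r$ gives $\sum_tj(x_{t+1})\lap\cJ$ and $W\mu(j)\lap\cJ$. As $W\le N$, the square roots in \eqref{eq:step} sum to $\tO((\Eb\cJ)^{1/2})$. Finally, \eqref{eq:top} gives $H^a\sum_t\omega_1(t)\lap E_{t_0}+\cJ$.

\emph{Step 4: conclusion.} Sum \eqref{eq:step} over $t$, and use \eqref{eq:linear}, \eqref{eq:J} and Lemma~\ref{lem:charge}:
\[
\Phi(m_{t_1})+\sum_{t_0\le t<t_1}\sum_\ell\nu_\ell(x_{t+1})\,\alpha_\ell(t)\lap E_{t_0}+\Lambda^{-\iota}\Eb+\cY(H/\sqrt\Lambda).
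\]
Taking $H=h$ and keeping only $\ell=h$ gives \eqref{eq:key2}.

For \eqref{eq:key1} with $\Lambda h\le1$, take $H=\Lambda h$ and keep only $\ell=H$ in $\Phi$. On the cells in question $\nu_H\gtrsim1$. For $r\le h$, the spectral theorem gives $\|(X_{H,r}-Q_r)F\|\lesssim e^{-c\Lambda^2}\|Q_rF\|$. So the left side of \eqref{eq:key1} is $\lesssim\Phi(m_{t_1})+\Eb/\Lambda$.

If $\Lambda h>1$, take $H=1$ in \eqref{eq:J}. Then $W\le\cJ\lesssim\Lambda^{-2}\Eb$, and \eqref{eq:key1} follows from \eqref{eq:trivial}.
\end{proof}

\subsection{Induction over the Size of Holes}
\begin{lemma}\label{lem:holes}
$\cY(h)\lap\cR$ for every $h>0$.
\end{lemma}
\begin{proof}
Fix a time $t_1$ and a scale $h\ge\varrho_{\min}$. Consider the heavy cells at time $t_1$ whose radius lies in $(h,2h]$. Each has scale at most $h$ and energy at least $c_1^2n^2h^{2d+\beta}$. If there are any, their centers form a set $S$ to which Lemma~\ref{lem:key} applies, with $\theta=n$ and with $t_0$ the start of the phase. By \eqref{eq:key1}, their total energy is $\lap\cR+\cY(\sqrt\Lambda\,h)$.

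Summing this over $h$ and the larger scales gives
\[
\cY(h)\lap\cR+\cY(\sqrt\Lambda\,h)\qquad(h\ge\varrho_{\min}).
\]
Since $\cY(1/\Lambda)=0$, a bounded number of iterations gives $\cY(\varrho_{\min})\lap\cR$. This is the largest value of $\cY$.
\end{proof}

\subsection{Induction over Lifetimes}
Put $Z_t(A)=(e_t(A)/h_A^\beta)^{1/2}$. Call a cell \emph{large} at time $t$ if $h_A\ge r_0$ and $Z_t(A)\ge\Lambda^4$. There are $O(h^{-d})$ cells of scale $h$. Together with \eqref{eq:fine}, this shows that the cells that are not large have total energy $\tO(\Lambda^8V)$.

Sort the large cells into \emph{classes} $(h,Z)$, where $h_A=h$ and $Z\le Z_t(A)<2Z$, with $Z\ge\Lambda^4$ a power of two. By \eqref{eq:trivial}, only $O(\log^2N)$ classes can occur. The \emph{lifetime} of a class is $Z/h^d$, also a power of two. Let $e^{h,Z}(t)$ be the total energy of the class at time $t$.

\begin{lemma}\label{lem:fast}
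Let the class $(h,Z)$ have lifetime $\theta$, and let $[\tau,\tau+\Lambda^2\theta]$ lie in the phase. Put $\tau_j=\tau+j\Lambda\theta$. Then
\[
\sum_{0\le j<\Lambda}e^{h,Z}(\tau_j)\lap\Eb .
\]
\end{lemma}
\begin{proof}
Since $\theta\le N$, we have $Nh^d\ge Z\ge\Lambda^4$. For a cell $A$ of scale $h$, put
\[
v_A(t)=b_h(x_{t+1},y_A)^{-p_0-d-3}.
\]
Fix $j$. Call a cell of the class at time $\tau_j$ \emph{starved} if $\sum_{\tau_j\le t<\tau_{j+1}}v_A(t)<Z$.

\emph{Starved cells.} Take a nonnegative $h$-bump $\psi_A$ supported in $B(y_A,h)$ with $\mu(\psi_A)\gtrsim h^d$. Assumption~\ref{ass:data} gives $\mu_N(\psi_A)\gtrsim h^d$. Hence
\[
(m_{\tau_j}-m_{\tau_{j+1}})(\psi_A)\ge c\Lambda\theta h^d-CZ\gtrsim\Lambda Z .
\]
Suppose that $J$ cells are starved. Summing over them and using \eqref{eq:bumps} gives $J\Lambda Z\lesssim(\Eb Jh^{-\beta})^{1/2}$. So their total energy is at most $4JZ^2h^\beta\lesssim\Eb/\Lambda^2$.

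\emph{The other cells.} By (F2) and \eqref{eq:xi},
\[
|Z_{t+1}(A)-Z_t(A)|\le Cv_A(t)+\tO\big((h^d/N)^{1/2}\big).
\]
Here we used $Q_hK^{1/2}1=0$ when $h<1$, and $v_A\gtrsim1$ when $h=1$. Over $\Lambda\theta$ steps, the last term adds up to $\tO(Z/\Lambda)$. So $Z_t(A)\ge Z/2$ until the accumulated sum of $v_A$ reaches $cZ$. If $A$ is not starved, it follows that
\[
h^\beta Z^2\lesssim\sum_{\tau_j\le t<\tau_{j+1}}v_A(t)\,h^\beta Z_t(A)
\lesssim\sum_{\tau_j\le t<\tau_{j+1}}b_h(x_{t+1},y_A)^{-d-3}\,\alpha_h(t).
\]
The second inequality uses $h^\beta Z_t(A)\lesssim\sup_A|T_h^-U_t|$ and \eqref{eq:alpha}.

Let $S$ consist of the centers of the cells that belong to the class at some $\tau_j$ with $j<\Lambda$. We may assume that it is nonempty. It is $h$-separated, so
\[
\sum_{y\in S}b_h(x,y)^{-d-3}\lesssim(1+|xS|/h)^{-2}.
\]
Also $|S|\le\Lambda\Eb/(Z^2h^\beta)$, so Lemma~\ref{lem:key} applies. Sum over $A$ and $j$, and use \eqref{eq:key2}.
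\end{proof}

\begin{proof}[Proof of \eqref{eq:phase}]
For $\theta\in\{1,\Lambda,\Lambda^2,\dots\}$, let $\cS(\theta)$ be the maximum, over times in the phase, of the total energy of the classes with lifetime at least $\theta$. Fix $\theta$ and a time $t_1$, and put $W=\Lambda^3\theta$. We claim that there is a time $t_0\in[t_1-2W,t_1]$ in the phase with
\begin{equation}\label{eq:goodtime}
E_{t_0}\lap\cR+\cS(\Lambda\theta).
\end{equation}

If the start of the phase lies in this interval, take it as $t_0$. Then $E_{t_0}\le\cR$.

Otherwise, consider a class with lifetime $\theta'<\Lambda\theta$. Since $\Lambda^2\theta'$ divides $W$, the times in $[t_1-2W,t_1-W)$ split into $W/\Lambda$ progressions, each with $\Lambda$ terms and difference $\Lambda\theta'$. Lemma~\ref{lem:fast} applies to each progression. So the average energy of this class over these times is $\tO(\Eb/\Lambda)$. There are $O(\log^2N)$ classes, so at some time $t_0$ all such classes together have energy $\tO(\Eb/\Lambda)$. The other large cells contribute at most $\cS(\Lambda\theta)$, and the remaining cells contribute $\tO(\Lambda^8V)$. This proves \eqref{eq:goodtime}.

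Now take any class with lifetime at least $\theta$ that is nonempty at time $t_1$. Lemma~\ref{lem:key} applies on $[t_0,t_1]$, with this lifetime and with $S$ the set of centers of its cells at time $t_1$. By \eqref{eq:key1} and Lemma~\ref{lem:holes}, the energy of the class at time $t_1$ is $\lap E_{t_0}+\cR$. Summing over classes and maximizing over $t_1$ gives
\[
\cS(\theta)\lap\cR+\cS(\Lambda\theta).
\]
For $\theta\ge N$, the time $t_0$ is always the start of the phase, so $\cS(\theta)\lap\cR$. A bounded number of iterations now gives $\cS(1)\lap\cR$. Finally, $E_t\le\cS(1)+\tO(\Lambda^8V)\lap\cR$. This proves \eqref{eq:phase} and Theorem~\ref{thm:main}(a).
\end{proof}

\section{Sampled Data and the Lower Bound on $\sigma_\star$}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Assumption~\ref{ass:data}.} For a scale $r\ge r_0$, consider the Hilbert norm
\[
\|\psi\|_r^2=\sum_{j\le d}r^{2j-d}\int|\nabla^j\psi|^2 .
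\]
By the Sobolev embedding, every $\delta_z$ has dual norm $O(1)$, uniformly in $r$. For a cell $A$ of scale $r$, put $Y_i=\mathbf 1[z_i\in B(y_A,2r)]\,\delta_{z_i}$. These are independent vectors in the dual space, with bounded norms and second moments $O(r^d)$. Bernstein's inequality in Hilbert space \cite{pinelis} gives
\[
\Pr\Big[\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>v\Big]\le2\exp\Big(-\frac{c\,v^2}{Nr^d+v}\Big).
\]
Take $v=(\log N)^{3/2}(Nr^d)^{1/2}$ and a union bound over the $O(N)$ cells of scale at least $r_0$. Every test function in Assumption~\ref{ass:data} is supported in one of these balls and has norm $O(1)$ for the corresponding $r$. So the assumption fails with probability $o(N^{-5})$.

\emph{All orders.} Choose $\asymp N$ nonnegative $r_0$-bumps with disjoint supports, each equal to $1$ on a ball of radius $r_0$. Each such ball contains a data point with probability bounded below. By the bounded differences inequality, at least $c_2N$ of the balls are occupied, except with probability $e^{-cN}$.

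Fix any order and let $t=\lfloor c_2N/2\rfloor$. At least $c_2N/2$ of the bumps with an occupied ball vanish at the first $t$ points of the order. Their sum $\psi$ satisfies $|m_t(\psi)|=t\mu_N(\psi)\gtrsim N$. By \eqref{eq:bumps}, $N^2\lesssim E_t\,Nr_0^{-\beta}$. Hence $E_t\gtrsim N^{1-\beta/d}$.

\emph{A random order.} For a uniformly random permutation \cite[Lemma~1]{mkr},
\[
\mathbb E\,E_t=\frac{t(N-t)}{N-1}\cdot\frac1N\sum_i\|\vv_i\|^2 .
\]
The map $\bg$ is continuous and not constant. By bounded differences, the empirical variance on the right is at least a positive constant, except with probability $e^{-cN}$. Taking $t=\lfloor N/2\rfloor$ completes the proof.
\end{proof}

\end{document}
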